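\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}

\title{Direct Simulation of Kernel Distributions on Hyperbolic Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson and Newton kernel-based distributions on the sphere can be sampled
by choosing an endpoint of a uniformly random chord. We determine how far this
construction extends. The sphere is replaced by a measure $\sigma$ on $\R^d$,
$d\ge2$, the target is proportional to $k(\norm{x-a})\,d\sigma(x)$, and a point
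may be chosen by any rule on a uniform line through $a$. The sampler must be
exact for an open set of centers $a$ outside the support of $\sigma$. If
$\sigma$ has compact support and $k$ is positive and real-analytic, then $k$ is
necessarily a combination of the Poisson and Newton kernels. For the Poisson
kernel we find all measures, compactly supported or not, for which the rule has
finitely many candidates on almost every line. No regularity is assumed. These
measures lie on hyperbolic algebraic hypersurfaces, correspond to pairs of
interlacing polynomials, and have rational normalizing constants. The number of
candidates is the degree of the hypersurface. For compact support, the Newton
kernel imposes one further condition on the leading terms. Among boundaries of
convex bodies, the Poisson sampler extends exactly to ellipsoids and the Newton
sampler only to spheres. With four candidates, non-spherical Newton samplers
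exist in every dimension.
\end{abstract}

\section{Introduction}

A convenient way to model data on a curved set is to weight a fixed measure by
a function of the distance to a movable center. The Poisson kernel-based (PKB)
distribution of \citet{GolzyMarkatou2020} is of this kind. It weights the
uniform measure on $\Sd$ by $\norm{x-a}^{-d}$, where $\norm{a}<1$. For most
measures and weights the normalizing constant has no closed form and simulation
calls for rejection. Rejection was also the standard method for the PKB
distribution \citep{SablicaHornikLeydold2023}.

\citet{SablicaHornik2026} recently gave a direct generator. They draw a uniform
line through $a$ and choose between its two intersections with the sphere. They
also show that a choice based on a fixed power of the segment length is exact
for just two exponents, $d$ and $d-2$. The second defines their Newton
kernel-based (NKB) distribution, whose normalizing constant does not depend on
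$a$. This analysis keeps the sphere, its uniform measure and the power form of
the kernel fixed, and it leaves open which of them the method needs.

We let all three vary, and we allow any rule for choosing a point on the line.
We require only that the sampler be exact for an open set of centers outside
the support. The kernel turns out to be rigid. No measure admits a third
exponent, and no compactly supported measure admits a real-analytic kernel
other than a combination of the two known ones (Theorem~\ref{thm:kernel}). The
sphere, on the other hand, is one member of a large class. A Poisson sampler
with finitely many candidates per line exists exactly for the measures
proportional to $|q|/\norm{\nabla p}$ on $\{p=0\}$, where $p$ is a hyperbolic
polynomial and $q$ interlaces it (Theorem~\ref{thm:poisson}). The PKB
distribution is the case $p=1-\norm{x}^2$, $q=1$. This also gives the least
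number of candidates needed to cover a prescribed surface
(Corollary~\ref{cor:degree}). Theorem~\ref{thm:newton} treats the Newton kernel
for compactly supported measures. It shows that a Newton sampler always comes
with a Poisson sampler, and that its normalizing constant cannot depend on $a$.

The geometry involved has a long history. The chord formula for the ball is due
to \citet{Malmheden1934}. \citet{AgranovskyKhavinsonShapiro2010} prove that his
particular selection rule gives harmonic measure at all points of a convex
domain only if the domain is a ball. \citet{Arnold1982} and
\citet{Givental1984} extended Newton's shell theorem to polynomial layers on
hyperbolic hypersurfaces by summing residues along lines; see
\citet{IzmestievTabachnikov2017}. Our measures are such layers, and our
samplers rest on the same residue sums. Deducing algebraicity from an identity
between the intersections with a moving line is the idea of the converse of
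Abel's theorem \citep{Griffiths1976,HenkinPassare1999}, where Hankel systems
like ours have also been used \citep{Weimann2007}. Those theorems start from
pieces of varieties, whereas we start from an arbitrary measure. In simulation,
\citet{BreidingMarigliano2020} sample on general algebraic manifolds by random
linear sections followed by a rejection step. To our knowledge, the
classifications of kernels and of measures given here are new.

\section{Kernel-based distributions and uniform-line samplers}

Throughout, $d\ge2$. We write $\upsilon_d$ for the uniform probability measure
on $\Sd$, $\omega_d$ for the area of $\Sd$, and $dS$ for $(d-1)$-dimensional
Hausdorff measure. Let $\sigma$ be a nonzero positive Borel measure on $\R^d$
with support $\Gamma$, and let $k:(0,\infty)\to(0,\infty)$ be continuous. For
$a\notin\Gamma$ put
\begin{equation}\label{eq:family}
  dP_a(x)=\frac{k(\norm{x-a})}{C_k(a)}\,d\sigma(x),
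  \qquad
  C_k(a)=\int k(\norm{x-a})\,d\sigma(x),
\end{equation}
where $C_k(a)$ is always assumed finite. The Poisson kernel is $k(r)=r^{-d}$
and the Newton kernel is $k(r)=r^{2-d}$. For $d=2$ the latter is constant, and
we include this case.

A \emph{uniform-line sampler} draws $V\sim\upsilon_d$ and returns a point
$X=a+TV$, chosen by a randomized rule that may depend in any measurable way on
$a$ and on the line $a+\R V$. We call $\sigma$ \emph{exact for $k$ at $a$} if
$a\notin\Gamma$ and some such sampler has law $P_a$. Since $X$ determines the
line, this holds precisely when the line through $a$ and $X\sim P_a$ is
uniform, that is, when
\begin{equation}\label{eq:exact}
  \int\psi\Bigl(\frac{x-a}{\norm{x-a}}\Bigr)k(\norm{x-a})\,d\sigma(x)
  =C_k(a)\int\psi\,d\upsilon_d
\end{equation}
for every even continuous $\psi$ on $\Sd$. The rule is then the conditional law
of $X$ given the line, so it is unique up to a null set of lines. The points in
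its support are the \emph{candidates} on that line. For the two special kernels
we say \emph{Poisson-exact} and \emph{Newton-exact}.

Condition \eqref{eq:exact} is linear in $\sigma$, and it is preserved when
$\sigma$ and $a$ undergo the same rigid motion. Hence a measure that is exact
on a ball remains so after averaging over rotations about the center of the
ball. After convolution with a smooth density of small support, it remains
exact on a slightly smaller ball.

If the left side of \eqref{eq:exact} equals $\int\psi h\,d\upsilon_d$ for an
even function $h$, we call $h$ the \emph{line density}. Exactness means that
$h$ is constant. Put $\kappa(t)=|t|^{d-1}k(|t|)$. For $d\sigma=f\,dx$, polar
coordinates give
\begin{equation}\label{eq:line}
  h(v)=\frac{\omega_d}{2}\int_{\R}\kappa(t)f(a+tv)\,dt.
\end{equation}
If $\sigma$ is uniform on $\{\norm{x}=R\}$ with total mass $R^{d-2}$, and
$\norm{a}<R$, the corresponding formula is
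\begin{equation}\label{eq:shell}
  h(v)=\frac{\kappa(\Delta-c)+\kappa(\Delta+c)}{2\Delta},
  \qquad c=a\tr v,\qquad \Delta=(c^2+R^2-\norm{a}^2)^{1/2}.
\end{equation}
For powers, this is the chord weight of \citet{SablicaHornik2026}. One might
hope to make further kernels exact by a suitable choice of $\sigma$. The first
theorem rules this out.

\begin{theorem}\label{thm:kernel}
Suppose that $\sigma$ is exact for $k$ on a nonempty open set.
\begin{enumerate}
\item[(a)] If $k(r)=r^{-\xi}$ with $\xi\in\R$, then $\xi=d$ or $\xi=d-2$.
\item[(b)] If $\sigma$ has compact support and $k$ is real-analytic on
$(0,\infty)$, then $k(r)=Ar^{-d}+Br^{2-d}$ with $A,B\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the open set contains $\{\norm{a}<2\varepsilon\}$ and that
$\sigma$ is rotation invariant.

For (a), fix $0<\norm{a}<\varepsilon$. The line density is a positive mixture
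over $R\ge2\varepsilon$ of the functions \eqref{eq:shell}. With
$\alpha=d-1-\xi$, $M=R^2-\norm{a}^2$ and $c=M^{1/2}\sinh u$, such a function
equals $M^{(\alpha-1)/2}\cosh(\alpha u)/\cosh u$. For every $R$ this is
strictly increasing in $|c|$ if $|\alpha|>1$ and strictly decreasing if
$|\alpha|<1$. The mixture can therefore be constant only if $\alpha=\pm1$.

For (b), convolution lets us assume that $\sigma$ has density
$\varphi(\norm{x}^2)$ and is exact for $\norm{a}<\varepsilon$. Here
$\varphi\ge0$ is smooth, nonzero and compactly supported in
$(\varepsilon^2,\infty)$. For $b<\varepsilon^2$ and $c\in\R$ define
\[
  W(b,c)=\int_{\R}\kappa(t)\,\varphi(b+2ct+t^2)\,dt
  =\int\frac{\kappa(\Delta-c)+\kappa(\Delta+c)}{2\Delta}\,\varphi(y)\,dy,
\]
where now $\Delta=(c^2+y-b)^{1/2}>|c|$. The second expression shows that $W$ is
real-analytic. By \eqref{eq:line} with $b=\norm{a}^2$ and $c=a\tr v$, we have
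$\partial_cW=0$ on the open set $c^2<b<\varepsilon^2$, and hence on the whole
half-plane $b<\varepsilon^2$.

Define $G$ by $G(r^2)=r^dk(r)$. Differentiating the first expression gives, for
$l\ge1$,
\[
  0=\partial_c^{2l}W(b,0)
  =4^l\,\partial_b^{2l}\int_{\R}\kappa(t)\,t^{2l}\varphi(b+t^2)\,dt
  =4^l\,\partial_b^{2l}\int G(y-b)(y-b)^{l-1}\varphi(y)\,dy.
\]
The last integral is thus a polynomial in $b$, and it is affine when $l=1$.
Expanding $y^j$ in powers of $y-b$ and differentiating twice, we find that
\[
  J_j(b)=\int G''(y-b)\,y^j\varphi(y)\,dy,\qquad b<\varepsilon^2,
\]
is a polynomial for every $j\ge0$, and that $J_0=0$. By Fubini's theorem,
\[
  \int J_j(b-z)\,\varphi(z)\,dz=\int J_0(b-y)\,y^j\varphi(y)\,dy=0.
\]
The leading coefficient of the left side is that of $J_j$ multiplied by
$\int\varphi>0$. So $J_j=0$ for all $j$. Taking $b=0$, all moments of the
compactly supported function $G''\varphi$ vanish. Hence $G''=0$ on an interval,
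and by analyticity $G(u)=A+Bu$ on $(0,\infty)$. Positivity of $k$ gives
$A,B\ge0$.
\end{proof}

Part (b) excludes Gaussian, exponential and Student kernels on every compact
set. Analyticity cannot be weakened to smoothness. Let $\sigma$ be the sum of
the measures in \eqref{eq:shell} for $R=1$ and $R=3$. Take a smooth positive
$k$ that equals $r^{2-d}(13+r^2)$ on $[1/2,3/2]$ and $r^{2-d}(13-r^2)$ on
$[5/2,7/2]$. Since
$\{(\Delta-c)^3+(\Delta+c)^3\}/(2\Delta)=4c^2+R^2-\norm{a}^2$, the line density
is identically $18$ for every $\norm{a}<1/2$.

\section{Direct samplers for the Poisson kernel}

In this section $k(r)=r^{-d}$, we write $C$ for $C_k$, and $\Gamma$ may be
unbounded. Assume $0\notin\Gamma$ and let $\Omega$ be the connected component
of $\R^d\setminus\Gamma$ containing $0$.

Suppose that $\sigma$ is exact at the single center $0$, and let $\nu_v$ be the
law of $T$ given $V=v$. Then $\nu_{-v}$ is the reflection of $\nu_v$, and $|T|$
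is bounded away from zero. We can therefore define locally bounded functions on
$\R^d\setminus\{0\}$ by
\begin{equation}\label{eq:moments}
  m_j(\lambda v)=\lambda^j\,C(0)\int t^{-j}\,d\nu_v(t),
  \qquad v\in\Sd,\quad\lambda\ne0,\quad j\ge0.
\end{equation}
These moments decide whether the center can be moved.

\begin{lemma}\label{lem:moments}
Let $\sigma$ be Poisson-exact at $0$. If it is Poisson-exact on a neighborhood
of $0$, then $m_j$ agrees almost everywhere with the homogeneous term of degree
$j$ in the Taylor series of $C$ at $0$. Conversely, if every $m_j$ agrees
almost everywhere with a polynomial, then $\sigma$ is Poisson-exact on all of
$\Omega$.
\end{lemma}

\begin{proof}
Extend a smooth even function $\psi$ from $\Sd$ to $\R^d\setminus\{0\}$ so that
it is homogeneous of degree $-d$, and put $F_\psi(a)=\int\psi(x-a)\,d\sigma(x)$.
Condition \eqref{eq:exact} becomes $F_\psi(a)=C(a)\int\psi\,d\upsilon_d$. The
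extensions in question are exactly the functions
\[
  \psi(x)=\frac{\omega_d}{2}\int_{\R}\zeta(\lambda x)|\lambda|^{d-1}\,d\lambda,
  \qquad \zeta\in C_c^\infty(\R^d\setminus\{0\}),
\]
since one may take for $\zeta$ the product of $\psi$ and a radial cutoff. Here
$\int\psi\,d\upsilon_d=\int\zeta\,dx$. For a multi-index $\beta$ of order $j$
we have $(\partial^\beta\psi)(tv)=|t|^{-d}t^{-j}(\partial^\beta\psi)(v)$. Using
$d\sigma=C(0)\norm{x}^d\,dP_0$ and then polar coordinates,
\begin{equation}\label{eq:taylor}
  \partial^\beta F_\psi(0)
  =(-1)^j\int_{\Sd}m_j\,\partial^\beta\psi\,d\upsilon_d
  =(-1)^j\int_{\R^d}m_j\,\partial^\beta\zeta\,dx.
\end{equation}

If $\sigma$ is exact near $0$, the left side equals
$\partial^\beta C(0)\int\zeta\,dx$. Thus $\partial^\beta m_j=\partial^\beta C(0)$
in the sense of distributions on the connected set $\R^d\setminus\{0\}$. The
difference between $m_j$ and the $j$th Taylor term of $C$ is then a polynomial
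of degree less than $j$. Being homogeneous of degree $j$, it is zero.

Conversely, if $m_j$ is a polynomial, then $\partial^\beta m_j$ is a constant
$c_\beta$, and \eqref{eq:taylor} gives
$\partial^\beta F_\psi(0)=c_\beta\int\psi\,d\upsilon_d$. The choice
$\psi=\norm{x}^{-d}$ shows that $c_\beta=\partial^\beta C(0)$. So all
derivatives of $F_\psi-C\int\psi\,d\upsilon_d$ vanish at $0$. Now let
$\psi(x)=g(x)\norm{x}^{-d-2l}$, with $g$ a homogeneous polynomial of degree
$2l$. The function $z\mapsto\psi(x-z)$ extends holomorphically to complex $z$
with $\norm{z}<\norm{x}/4$, where it is $O(\norm{x}^{-d})$. Hence $F_\psi$ and
$C$ are real-analytic off $\Gamma$, and \eqref{eq:exact} holds on $\Omega$ for
these $\psi$. They are uniformly dense in the even continuous functions on
$\Sd$.
\end{proof}

We next describe the measures that will appear. Let $p$ and $q$ be real
polynomials on $\R^d$ with $p(0)\ne0$ and $\deg q<\deg p=n$. Call $(p,q)$ an
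\emph{interlacing pair} if, for almost every $v\in\Sd$, the polynomial
$t\mapsto p(tv)$ has $n\ge1$ distinct real roots $t_i$ and
\begin{equation}\label{eq:weights}
  w_i=-\frac{q(x_i)}{t_i\,v\tr\nabla p(x_i)}>0,
  \qquad x_i=t_iv,\quad i=1,\dots,n.
\end{equation}
These weights are the coefficients in the partial fraction expansion
\begin{equation}\label{eq:partial}
  \frac{q(sv)}{p(sv)}=\sum_{i=1}^n\frac{w_i}{1-s/t_i}.
\end{equation}
In particular $p$ is square-free and $p,q$ are coprime. By continuity, $p$ has
only real roots on every line through $0$. Such a $p$ is called a \emph{real
zero polynomial} \citep{HeltonVinnikov2007}. Its homogenization is hyperbolic,
and \eqref{eq:weights} says that the homogenization of $q$ in degree $n-1$ is
an interlacer in the sense of \citet{KummerPlaumannVinzant2015}. To the pair we
attach the measure
\begin{equation}\label{eq:layer}
  d\sigma_{p,q}(x)=\frac{2}{\omega_d}\,\frac{|q(x)|}{\norm{\nabla p(x)}}\,dS(x)
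  \qquad\text{on }\{p=0,\ \nabla p\ne0\}.
\end{equation}

\begin{theorem}\label{thm:poisson}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The measure $\sigma$ is Poisson-exact on a neighborhood of $0$, and
with positive probability the line through $0$ has finitely many candidates.
\item[(ii)] $\sigma=\sigma_{p,q}$ for an interlacing pair $(p,q)$.
\end{enumerate}
In this case $\Gamma=\{p=0\}$. For every $a\in\Omega$ the normalizing constant
is $C(a)=q(a)/p(a)$, almost every line through $a$ has exactly $\deg p$
candidates, and Algorithm~\ref{alg:main} returns a point with law $P_a$.
\end{theorem}

\begin{proof}
Assume (ii) and put $C_0=q(0)/p(0)$. By \eqref{eq:partial} at $s=0$, the
numbers $w_i/C_0$ sum to one. Draw $V\sim\upsilon_d$ and return $x_i$ with
probability $w_i/C_0$. We compute the law of the result.

The discriminant of $\lambda\mapsto\lambda^np(v/\lambda)$ is a nonzero
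homogeneous polynomial in $v$. It has no factor in common with $p$, because
$p(0)\ne0$. Their common zeros therefore form an $S$-null set. On the rest of
$\{p=0\}$ we have $x\tr\nabla p\ne0$, and radial projection onto $\Sd$ has
Jacobian $|x\tr\nabla p|/(\norm{\nabla p}\,\norm{x}^d)$. Each point is reached
from two directions. By the area formula, the returned point has density
\[
  2\cdot\frac{|x\tr\nabla p(x)|}{\omega_d\norm{\nabla p(x)}\,\norm{x}^d}
  \cdot\frac{|q(x)|}{C_0\,|x\tr\nabla p(x)|}
\]
with respect to $S$. This is the measure $C_0^{-1}\norm{x}^{-d}\sigma_{p,q}$.
Thus $C(0)=C_0$, and $\sigma$ is exact at $0$ with $n$ candidates. If $p(x)=0$,
continuity of the roots of $\lambda^np(v/\lambda)$ shows that every
neighborhood of $x$ contains a candidate with positive probability. Hence
$\Gamma=\{p=0\}$. By \eqref{eq:partial}, $m_j(v)=\sum_iw_it_i^{-j}$ is the
$j$th Taylor term of $q/p$, which is a polynomial. Lemma~\ref{lem:moments}
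shows that $\sigma$ is exact on $\Omega$ and that $C=q/p$ near $0$. By
analyticity, $C=q/p$ on $\Omega$.

Now assume (i). By Lemma~\ref{lem:moments} we may take the $m_j$ to be the
Taylor terms of $C$. The Hankel determinants
\[
  H_l(v)=\det\bigl(m_{i+j}(v)\bigr)_{0\le i,j<l}
\]
are homogeneous polynomials. For almost every $v$, the matrix is the Gram
matrix of $1,t^{-1},\dots,t^{1-l}$ under $C(0)\nu_v$, so $H_l(v)=0$ exactly
when $\nu_v$ has fewer than $l$ support points. Some $H_l$ therefore vanishes
on a set of positive measure, and hence identically. Let $n$ be the largest
index with $H_n\not\equiv0$. Then $\nu_v$ consists of exactly $n$ atoms
$t_1,\dots,t_n$ for almost every $v$. Writing
$\prod_i(1-s/t_i)=\sum_{l=0}^np_l(v)s^l$, we have $p_0=1$ and
\begin{equation}\label{eq:recurrence}
  \sum_{l=0}^np_l(v)\,m_{j-l}(v)=0,\qquad j\ge n.
\end{equation}
The equations with $n\le j<2n$ have determinant $\pm H_n(v)$. By Cramer's rule,
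$p_l$ agrees almost everywhere with a rational function that has denominator
$H_n$ and is homogeneous of degree $l$. With this extension,
\eqref{eq:recurrence} holds for all $v\in\mathbb{C}^d$ with $H_n(v)\ne0$.

We claim that the $p_l$ are polynomials. Fix such a complex $v$ and a root
$\lambda$ of $\sum_lp_l(v)z^{n-l}$, and factor this polynomial as
$(z-\lambda)\sum_{i<n}c_iz^i$. By \eqref{eq:recurrence}, the sequence
$y_j=\sum_{i<n}c_im_{i+j}(v)$ satisfies $y_j=\lambda^jy_0$. It is not the zero
sequence, since $H_n(v)\ne0$. As $C$ is holomorphic near $0$, Cauchy's
estimates give $|m_j(v)|\le K^{j+1}\norm{v}^j$ with $K$ independent of $v$ and
$j$. It follows that $|\lambda|\le K\norm{v}$, and so
$|p_l(v)|\le\binom nl(K\norm{v})^l$ wherever $H_n(v)\ne0$. By Riemann's
extension theorem $p_l$ is entire, and the same bound makes it a polynomial.

Put $p=\sum_lp_l$. By \eqref{eq:recurrence}, the Taylor series of $pC$ has no
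terms of degree $n$ or more, so it is a polynomial $q$ of degree less than $n$.
Summing $\sum_jm_j(v)s^j$ gives \eqref{eq:partial} with
$w_i=C(0)\nu_v(\{t_i\})>0$. Hence $(p,q)$ is an interlacing pair. By the first
part of the proof, $\sigma$ and $\sigma_{p,q}$ have the same sampler and the
same normalizing constant at $0$. They are therefore equal, which is (ii).

Finally, let $a\in\Omega$. Since $p(a)\ne0$, every line through $a$ meets
$\Gamma$ in finitely many points, so (i) holds with $a$ as the origin. The
resulting pair represents $C=q/p$ in lowest terms and thus equals $(p,q)$ up to
a common constant. The sampler from the first part of the proof, moved to $a$,
is Algorithm~\ref{alg:main}.
\end{proof}

The algorithm uses one direction and one discrete choice. Its main cost is to
find the roots of one real-rooted univariate polynomial, which can be done in
closed form for $n\le4$.

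\begin{algorithm}[H]
\caption{Direct sampler for the Poisson kernel, given an interlacing pair
$(p,q)$ and a center $a\in\Omega$}
\label{alg:main}
\begin{enumerate}
\item Generate $V\sim\upsilon_d$.
\item Find the roots $t_1,\dots,t_n$ of $t\mapsto p(a+tV)$ and put
$x_i=a+t_iV$.
\item Compute $w_i=-q(x_i)/\{t_i\,V\tr\nabla p(x_i)\}$ for $i=1,\dots,n$.
\item \textbf{Return} $x_i$ with probability $w_i\,p(a)/q(a)$.
\end{enumerate}
\end{algorithm}

The theorem also determines how many candidates a given surface requires, even
if arbitrary auxiliary surfaces may be added to it.

\begin{corollary}\label{cor:degree}
Let $E\subset\R^d$ and $n\ge1$. There is a measure that is Poisson-exact near
$0$, has $n$ candidates on almost every line and contains $E$ in its support if
and only if some square-free real zero polynomial of degree $n$ vanishes on
$E$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:poisson}. Conversely, for such a
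polynomial $p$ the discriminant of $\lambda^np(v/\lambda)$ is not identically
zero, so $p$ has $n$ distinct real roots on almost every line through $0$. The
polynomial $q=np-x\tr\nabla p$ has degree less than $n$ and gives $w_i=1$ in
\eqref{eq:weights}.
\end{proof}

For the boundary of a convex polytope with $0$ in its interior, the least
possible $n$ is the number of facets. For the convex surface $\sum_ix_i^4=1$,
no finite $n$ suffices. Indeed, a polynomial vanishing on it is divisible by
the irreducible polynomial $1-\sum_ix_i^4$, which has nonreal roots on every
line through $0$.

\section{Direct samplers for the Newton kernel}

By Theorem~\ref{thm:kernel}, it remains to consider $k(r)=Ar^{-d}+Br^{2-d}$
with $B>0$. The next result reduces this case to the previous one. We write
$p_l$ and $q_l$ for the homogeneous parts of degree $l$ of $p$ and $q$.

\begin{theorem}\label{thm:newton}
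Let $\sigma$ have compact support, and suppose that it is exact on an open ball
$U$ about $0$ for $k(r)=Ar^{-d}+Br^{2-d}$, where $A\ge0$ and $B>0$.
\begin{enumerate}
\item[(a)] The measure $\sigma$ is both Poisson-exact and Newton-exact on $U$.
The integral $N=\int\norm{x-a}^{2-d}\,d\sigma(x)$ does not depend on $a\in U$,
and the Poisson sampler satisfies $\mathrm{E}(T\mid V)=0$.
\item[(b)] If the line through $0$ has finitely many candidates with positive
probability, then $\sigma=\sigma_{p,q}$ for an interlacing pair such that, with
$n=\deg p$,
\begin{equation}\label{eq:leading}
  \deg q=n-2,\qquad \norm{x}^2q_{n-2}(x)=-N\,p_n(x).
\end{equation}
\end{enumerate}
Conversely, if an interlacing pair satisfies \eqref{eq:leading} for some $N>0$,
then $\sigma_{p,q}$ is Newton-exact on $\Omega$ with normalizing constant $N$.
Its sampler is Algorithm~\ref{alg:main} with the probabilities $w_it_i^2/N$ in
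the last step.
\end{theorem}

\begin{proof}
For (a), suppose first that $\sigma$ has a smooth density $f$. For $a\in U$,
$v\ne0$ and $j\in\mathbb{Z}$ put
\[
  M_j(a,v)=\int_{\R}f(a+tv)\,\frac{t^j}{|t|}\,dt.
\]
These functions are smooth, because $f$ has compact support and vanishes on
$U$. They are homogeneous of degree $-j$ in $v$. Let $D=v\tr\nabla_a$.
Integration by parts and differentiation under the integral give
\begin{equation}\label{eq:john}
  DM_j=(1-j)M_{j-1},\qquad \nabla_vM_j=\nabla_aM_{j+1}.
\end{equation}
The second relation is the one behind the equations of \citet{John1938} for
line integrals. By \eqref{eq:line}, exactness says that
$AM_0+B\norm{v}^2M_2=g(a)$ for some function $g$. Applying $D$ once and twice,
\[
  Dg=AM_{-1}-B\norm{v}^2M_1,\qquad D^2g=2AM_{-2}.
\]
Since $\nabla_vD^2g=2\nabla_aDg$, the second equation and \eqref{eq:john} give
$\nabla_aDg=A\nabla_aM_{-1}$. Comparison with the first shows that
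$\nabla_aM_1=0$, that is, $\nabla_vM_0=0$. So $\sigma$ is Poisson-exact. By
subtraction $\norm{v}^2M_2=g_2(a)$ for some function $g_2$, so it is also
Newton-exact. Now \eqref{eq:john} gives $\nabla_vM_1=\nabla g_2(a)/\norm{v}^2$.
For $d\ge2$ the field $v\mapsto b/\norm{v}^2$ has a symmetric Jacobian only if
$b=0$. Hence $g_2$ is constant, and so is $N=\omega_dg_2/2$. Moreover $M_1$ is
constant in $v$ and homogeneous of degree $-1$, so $M_1=0$. In polar
coordinates this reads
\begin{equation}\label{eq:odd}
  \int\chi\Bigl(\frac{x-a}{\norm{x-a}}\Bigr)\norm{x-a}^{1-d}\,d\sigma(x)=0
  \qquad\text{for all odd continuous }\chi.
\end{equation}
For general $\sigma$, apply this argument to its mollifications, on smaller
concentric balls. The identities \eqref{eq:exact} and \eqref{eq:odd} and the
constancy of $N$ pass to the limit, since the integrands are continuous near
$\Gamma$. For the Poisson sampler, \eqref{eq:odd} says that
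$\mathrm{E}\{T\chi(V)\}=0$. As $\mathrm{E}(T\mid V)$ is odd in $V$, it
vanishes.

For the remaining statements, consider any interlacing pair and any
$a\in\Omega$. Expanding \eqref{eq:partial}, centered at $a$, as $s\to\infty$
gives for almost every $v\in\Sd$
\begin{equation}\label{eq:infinity}
  \frac{q(a+sv)}{p(a+sv)}
  =-\frac1s\sum_iw_it_i-\frac1{s^2}\sum_iw_it_i^2+O(s^{-3}).
\end{equation}
The coefficient of $s^{-1}$ on the left is $q_{n-1}(v)/p_n(v)$. If $q_{n-1}=0$,
the coefficient of $s^{-2}$ is $q_{n-2}(v)/p_n(v)$, whatever the center. The
Newton kernel is the Poisson kernel multiplied by $T^2$, so its line density is
$\sum_iw_it_i^2$. Condition \eqref{eq:leading} makes this density equal to $N$,
which proves the converse.

In (b), the rules for $k$ and for the Poisson kernel differ by a positive
reweighting and have the same candidates. By (a) and
Theorem~\ref{thm:poisson}, $\sigma=\sigma_{p,q}$. Part (a) also gives
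$\sum_iw_it_i=0$ and $\sum_iw_it_i^2=N$, and \eqref{eq:infinity} turns these
identities into \eqref{eq:leading}.
\end{proof}

We can now list all samplers that choose between the two ends of a chord.

\begin{corollary}\label{cor:convex}
Let $\sigma$ be carried by the boundary of a compact convex set $K$, and let
$k$ be real-analytic. Then $\sigma$ is exact for $k$ on some nonempty open
subset of $K$ if and only if, after a translation, one of the following holds.
\begin{enumerate}
\item[(a)] $K$ is a ball, $\sigma$ is uniform on $\partial K$, and
$k(r)=Ar^{-d}+Br^{2-d}$.
\item[(b)] $K=\{x:x\tr\Sigma x\le1\}$ with $\Sigma$ positive definite,
$k(r)=Ar^{-d}$, and $d\sigma$ is proportional to
$(1+b\tr x)\norm{\Sigma x}^{-1}dS$, where $b\tr\Sigma^{-1}b\le1$.
\end{enumerate}
In both cases $\sigma$ is exact on the whole interior of $K$.
\end{corollary}

\begin{proof}
Suppose that $\sigma$ is exact. By Theorems~\ref{thm:kernel}
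and~\ref{thm:newton}, $k(r)=Ar^{-d}+Br^{2-d}$ and $\sigma$ is Poisson-exact. A
line through an interior point has at most two candidates, so
$\sigma=\sigma_{p,q}$ with $n\le2$. The set $\{p=0\}\subset\partial K$ is
bounded, so $n=2$. It contains both ends of almost every chord through the
center and thus equals $\partial K$. A quadric that bounds a convex body is an
ellipsoid, and we may take $p=1-x\tr\Sigma x$. For this $p$, the weights
\eqref{eq:weights} are almost everywhere positive exactly when the affine
function $q$ is nonzero and nonnegative on $K$. If $B=0$ this is case (b). If
$B>0$, then \eqref{eq:leading} makes $q$ constant and $\Sigma$ a multiple of
the identity, which is case (a). Sufficiency follows from
Theorems~\ref{thm:poisson} and~\ref{thm:newton}, since \eqref{eq:exact} is
linear in $k$.
\end{proof}

\section{Examples}

Case (b) of Corollary~\ref{cor:convex} yields a directional model. Mapping the
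ellipsoid to the sphere by $y=\Sigma^{1/2}x$, with $\theta=\Sigma^{1/2}a$ and
$\gamma=\Sigma^{-1/2}b$, gives the density
\[
  \frac{1+\gamma\tr y}{1+\gamma\tr\theta}\cdot
  \frac{1-\norm{\theta}^2}
  {(\det\Sigma)^{1/2}\{(y-\theta)\tr\Sigma^{-1}(y-\theta)\}^{d/2}},
  \qquad \norm{\theta}<1,\quad\norm{\gamma}\le1,
\]
with respect to $\upsilon_d$. For $\gamma=0$ it contains the PKB distribution,
at $\Sigma=I_d$, and the angular central Gaussian distribution
\citep{Tyler1987}, at $\theta=0$. In these coordinates
Algorithm~\ref{alg:main} draws the chord through $\theta$ in an
$N_d(0,\Sigma)$ direction. If its ends $y_\pm$ are at distances $r_\pm$ from
$\theta$, it returns $y_+$ with probability
\[
  \frac{r_-}{r_++r_-}\cdot\frac{1+\gamma\tr y_+}{1+\gamma\tr\theta}.
\]
Apart from the Gaussian draw, this takes $O(d)$ operations.

The NKB distribution has no such extension to other convex bodies, but it has
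one with four candidates. Let
\[
  p(x)=(1-\norm{x}^2)(4-\norm{x}^2)+x_1,\qquad q(x)=5-2\norm{x}^2,
\]
where $x_1$ now denotes the first coordinate. On every line through $0$, the
polynomial $p$ is positive at $0$ and at infinity. Where $\norm{x}^2=5/2$ it is
at most $-9/4+(5/2)^{1/2}<0$. So it has four simple real roots. At the inner
two we have $q>0$ and $x\tr\nabla p<0$, and at the outer two both signs are
reversed. The pair is therefore interlacing, and \eqref{eq:leading} holds with
$N=2$. It follows that
\[
  \frac{\bigl|5-2\norm{x}^2\bigr|}
  {\omega_d\,\norm{\nabla p(x)}\,\norm{x-a}^{d-2}}
\]
is a probability density on $\{p=0\}$ for every $a$ inside the inner sheet, and
that one uniform line samples it. Neither sheet is a sphere. By symmetry such a
sphere would be centered on the first axis. Then $\norm{x}^2$ would be an
affine function of $x_1$ on it, and $p=0$ would allow only finitely many values
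of $x_1$.

\section{Discussion}

The two exponents found on the sphere come from the use of a uniform line, and
no change of the underlying measure adds to them. What the Poisson sampler
needs from the sphere is hyperbolicity. Whenever a Poisson family can be
sampled from finitely many points on a uniform line for an open set of centers,
its normalizing constant is a rational function. Along each line, the poles of
this function are the candidates and its residues determine their
probabilities.

Some questions remain. Our results for general analytic kernels and the
necessity part of Theorem~\ref{thm:newton} assume compact support. Exact
measures with infinitely many candidates, such as continuous mixtures of
concentric spheres, are characterized here only through the moment condition of
Lemma~\ref{lem:moments}. We do not know whether all of them are limits of the
measures $\sigma_{p,q}$.

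\end{document}
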